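\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}
\usepackage[vlined,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\Stage}{\texttt{StageCLUB}\xspace}
\newcommand{\CapC}{\texttt{CapCLUB}\xspace}
\newcommand{\SA}{\texttt{SACLUB}\xspace}
\newcommand{\Mix}{\texttt{Mix}\xspace}

\title{At Most One Cluster Is Hard: Minimax Regret of Online Clustering of Bandits Under Smoothed Adversarial Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

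\begin{document}
\maketitle

\begin{abstract}
In online clustering of bandits, $u$ users share $m$ unknown preference vectors in $\RR^d$ that are at least $\gamma$ apart. Regret bounds for this problem have a leading term proportional to $\sqrt{mT}$, the cost of $m$ separate bandits. We ask whether this cost is real when adversarial contexts are perturbed by Gaussian noise of size $\sigma$, the setting in which Li, Liu, Dai and Lui obtained the bound $\Ot(ud/(\sigma\gamma)^2+d\sqrt{mT})$. It is not. The minimax regret of the whole population equals that of a \emph{single user}, plus a term polylogarithmic in $T$. For a fixed number of arms and $u\ge md^2$, we determine the minimax regret at every horizon and noise level: up to logarithmic factors it is
\[
\min\Big\{T,\ \sqrt{uT},\ \sqrt{dT}+\frac{u}{\sigma\gamma}\Big\}.
\]
The algorithm attaining this rate takes exponential time. We also give an efficient algorithm that knows none of $m,\gamma,\sigma$ and is nearly optimal at long horizons when $d$ and $\sigma$ are fixed. For \emph{i.i.d.} contexts with a full-rank covariance matrix, we prove that the factor $\sqrt m$ is necessary. In the long run, the smoothed setting is therefore easier than both of the settings that it was meant to lie between.
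\end{abstract}

\section{Introduction}

A linear contextual bandit learner repeatedly picks one of $K$ feature vectors and receives a noisy linear reward. In \emph{online clustering of bandits} \citep{gentile14}, it serves $u$ users who fall into $m$ hidden clusters. Users in one cluster have the same preference vector, and the vectors of different clusters are at least $\gamma$ apart.

The usual analysis has two steps. It waits until the clusters are identified, and then charges each cluster the worst-case regret of one linear bandit, for a total of $\Ot(d\sqrt{mT})$. Identification needs diverse contexts. \citet{li25} proposed to obtain this diversity from a \emph{smoothed adversary}, whose feature vectors are perturbed by Gaussian noise of size $\sigma$. For their algorithm \SA they give the bound $\Ot(ud/(\sigma\gamma)^2+d\sqrt{mT})$.

In that analysis, separation and smoothing serve only the first step. The second term is regarded as the unavoidable price of $m$ bandits. This presumes that the $m$ bandits can all be hard at the same time, which leads to our question:
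\begin{quote}
\emph{Against a smoothed adversary, how much more regret does a population of well-separated clusters incur than a single user?}
\end{quote}

We show that the difference is only polylogarithmic in $T$. Both steps of the usual analysis change.

\textbf{After identification}: Smoothing makes a cluster easy unless its preference vector is close to the origin. Separation allows at most one preference vector to be close to the origin. Together, the two assumptions remove $m$ from the leading term.

\textbf{Before identification}: Choosing among $m$ candidate vectors takes a user only $\Ot(1/(\sigma\gamma)^2)$ visits. With suitable exploration, the regret of these visits is the square root of their number.

\textbf{Main contributions}. Let $\kappa=\min\{K,d\}$.
\begin{itemize}
\item For known $\gamma$, our algorithm \Stage turns any single-user algorithm into a clustering algorithm, at an additive cost of $\Ot(\sqrt\kappa\,(u+md^2)/(\sigma\gamma))$. Users may arrive in an adversarial order (Theorem~\ref{thm:stage}).
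\item For unknown $\gamma$, our efficient algorithm \CapC removes the factor $\sqrt m$ and reduces the dependence on the gap from $\gamma^{-2}$ to $\gamma^{-1}$ (Theorem~\ref{thm:cap}).
\item We prove lower bounds that match \Stage when $u\ge md^2$ and $\kappa=O(\min\{m,\sigma^{-2}\})$. This covers every fixed $K$ and every fixed $d$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\item For \emph{i.i.d.} contexts, we prove an $\Omega(\sqrt{mdT})$ lower bound that holds even with a constant gap and known clusters (Theorem~\ref{thm:iid}).
\end{itemize}

\begin{table}[htb]
\centering\small
\caption{Regret up to logarithmic factors, shown for fixed $K$, $\sigma\le d^{-1/2}$ and large $T$.}
\label{tab:comparison}
\begin{tabular}{lllll}
\toprule
\textbf{Result} & \textbf{Contexts} & \textbf{Needs $\gamma$} & \textbf{Efficient} & \textbf{Regret}\\
\midrule
\SA \citep{li25} & smoothed & no & yes & $ud/(\sigma\gamma)^2+d\sqrt{mT}$\\
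\CapC (Theorem~\ref{thm:cap}) & smoothed & no & yes & $ud/(\sigma^2\gamma)+md^2/(\sigma\gamma)+d\sqrt T$\\
\Stage (Theorem~\ref{thm:stage}(b)) & smoothed & yes & yes & $(ud^{3/2}+md^2)/(\sigma\gamma)+d\sqrt T$\\
\Stage (Theorem~\ref{thm:stage}(a)) & smoothed & yes & no & $(u+md^2)/(\sigma\gamma)+\sqrt{dT}$\\
\midrule
Lower bound (Theorem~\ref{thm:lower}) & smoothed & & & $u/(\sigma\gamma)+\sqrt{dT}$\\
Lower bound (Theorem~\ref{thm:iid}) & \emph{i.i.d.} & & & $\sqrt{mdT}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:comparison} compares the bounds. Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:smoothed} gives the smoothed setting and the algorithms, and Section~\ref{sec:iid} gives the stochastic setting. Section~\ref{sec:theory} states the results, which are proved in the appendices. The paper is theoretical and reports no experiments.

\section{Related Work}\label{sec:related}

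Our work belongs to the literature on clustering of bandits. \citet{gentile14} introduced the graph-based algorithm CLUB, \citet{li19} gave a set-based algorithm, and \citet{ghosh21} studied adaptation to unknown cluster structure. The closest work is \citet{li25}, whose smoothed model we study. We know of no better upper bound and no lower bound for that model. In the tabular problem without separation, the minimax regret is $\widetilde\Theta(\sqrt{m(u+K)T})$ \citep{lee23,lu26}. The $\sqrt{uT}$ branch of our rate is the analogue of that result. What is new is the branch $\sqrt{dT}+u/(\sigma\gamma)$.

For one user, \citet{kannan18} and \citet{sivakumar20} showed that perturbations make the greedy arm diverse, which gives $\Ot(\sqrt T)$ regret. Our Lemma~\ref{lem:diverse} extends their argument from linear to convex indices. Margin conditions are known to give polylogarithmic regret when contexts are independent over time \citep{goldenshluger13,bastani21,kim24}. \citet{raghavan23} observed that perturbations create a margin when the preference vector is long. They deduced a Bayesian regret of $\Ot(d^2K^{2/3}T^{1/3}/\sigma^2)$ for LinUCB with \emph{i.i.d.} means. Our Lemma~\ref{lem:cluster} sharpens this idea to $\Ot(d^2/(\sigma\|\theta\|))$ against an adaptive adversary. Like the gap-dependent bound of \citet{abbasi11}, it sums squared confidence widths.

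Our exploration subroutine is an instance of the reduction from contextual bandits to online regression \citep{abe99,foster20a}. It combines the log-determinant barrier of \citet{foster20b} with exponential weights \citep{vovk01}. Assigning a user to one of a few candidate models is the theme of latent bandits \citep{maillard14}.

\section{Smoothed Adversarial Context Setting}\label{sec:smoothed}

\subsection{Problem Setting}

Let $d,K,T\ge2$, $2\le m\le u$ and $\sigma,\gamma\in(0,1]$. Put
\[
N=2udKT,\qquad \ell=\log N,\qquad \kappa=\min\{K,d\}.
\]
The symbols $C,c$ denote positive absolute constants that may change between occurrences. The symbols $\Ot,\widetilde\Theta$ hide only such constants and powers of $\ell$. We write $\|x\|_V=\sqrt{x^\top Vx}$.

User $i\in[u]$ has an unknown vector $\theta_i$ in the unit ball of $\RR^d$. In round $t$ the learner sees a user $i_t$ and arms $x_{t,1},\dots,x_{t,K}$. It selects $x_t=x_{t,a_t}$ and receives $r_t=x_t^\top\theta_{i_t}+\eta_t$. Given everything that precedes it, $\eta_t$ is centered and $1$-sub-Gaussian. Rewards need not be bounded. The regret is
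\[
\Reg(T)=\sum_{t=1}^T\reg_t,\qquad \reg_t=\max_a x_{t,a}^\top\theta_{i_t}-x_t^\top\theta_{i_t}.
\]
The environment may be randomized, may know all $\theta_i$, and may choose users and contexts according to the past.

\begin{assumption}[Separated clusters]\label{as:gap}
The vectors $\theta_i$ take at most $m$ distinct values, and any two distinct values are at distance at least $\gamma$.
\end{assumption}

\begin{assumption}[Smoothed contexts]\label{as:smooth}
In round $t$ the environment chooses $i_t$ and vectors $\mu_{t,a}$ in the unit ball. Then $x_{t,a}=\mu_{t,a}+\varepsilon_{t,a}$, where all coordinates of all $\varepsilon_{t,a}$ are fresh independent $\mathcal N(0,\sigma^2)$ variables conditioned to lie in $[-R,R]$. The learner does not see $\mu_{t,a}$. We require $4\sigma\sqrt\ell\le R\le\infty$.
\end{assumption}

\begin{assumption}[Uniform users]\label{as:uniform}
Each $i_t$ is uniform on $[u]$ and independent of the past.
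\end{assumption}

Only \CapC needs Assumption~\ref{as:uniform}. All our lower bounds satisfy it, and they use $\mathcal N(0,1)$ reward noise.

\begin{remark}
\citet{li25} truncate in order to bound the features and put no condition on $R$. Some condition is needed if the selected arm is to have diversity of order $\sigma^2/\log K$. Indeed, fix $\sigma$ and $R\le1$, take $\mu_{t,a}=-Re_1$, and select the arm with the largest first coordinate. Then $\E(e_1^\top x_t)^2=O(K^{-2})$ as $K\to\infty$. Their diversity proof also treats the UCB bonus as a fixed offset, although it depends on the perturbation. We therefore prove the diversity that we need directly.
\end{remark}

\subsection{Key Techniques}

The perturbation spreads the expected reward of each arm over a range of about $\sigma\|\theta\|$. An optimistic rule selects a wrong arm only if its reward is within one confidence width $w$ of the best competing index. When $w$ is small, sliding that arm along $\theta$ shows that it is selected about $\sigma\|\theta\|/w$ times more often than it is wrongly selected. The expected regret is thus at most about $\E w^2/(\sigma\|\theta\|)$, and squared widths sum to $\Ot(d^2)$. By separation, every cluster but one has $\|\theta\|\ge\gamma/2$. This argument uses no eigenvalue bound, which is why only one power of $1/\sigma$ appears.

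Estimating a user's vector to within $\gamma$ takes $\Ot(d/(\sigma\gamma)^2)$ visits. Exploring for that long over all assignments of users to clusters would cost $u\sqrt d/(\sigma\gamma)$. To avoid the factor $\sqrt d$, we change the hypothesis class partway through. After a user's first $\Ot(1/(\sigma\gamma)^2)$ visits, each candidate list of centers labels that user by best fit. From then on only the centers are unknown, so much less exploration suffices.

Both algorithms use ridge confidence sets. Let $\lambda=16d\ell$ and $\beta=7\sqrt{d\ell}$. For a set $S$ of past rounds, define
\[
V_S=\lambda I+\sum_{t\in S}x_tx_t^\top,\qquad
\widehat\theta_S=V_S^{-1}\sum_{t\in S}r_tx_t,\qquad
\mathcal C(S)=\{v:\|v-\widehat\theta_S\|_{V_S}\le\beta\}.
\]
A copy of \emph{LinUCB} maximizes the index $x\mapsto\max_{v\in\mathcal C(S)}v^\top x$, where $S$ is the set of rounds that it has served. Ties between arms always go to the smallest $a$.

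\subsection{\Stage: Algorithm for a Known Gap}

\textbf{The subroutine} $\Mix(\mathcal E,n)$ serves at most $n$ rounds using a finite set $\mathcal E$ of experts. In each of these rounds, expert $e$ proposes a vector $v_t(e)$ in the unit ball, depending only on the past and on $i_t$. Let $D=\ell(\ell+\log|\mathcal E|)$ and $\zeta=\sqrt{\kappa n/D}$. A round has three steps.
\begin{enumerate}
\item Set $\pi_t(e)\propto\exp\big(-\frac14\sum_{t'}(r_{t'}-x_{t'}^\top v_{t'}(e))^2\big)$, where $t'$ runs over the rounds served so far. Let $\bar v_t=\sum_e\pi_t(e)v_t(e)$ and $g_a=\max_{a'}\bar v_t^\top(x_{t,a'}-x_{t,a})$.
\item Find a distribution $q$ on $[K]$ that maximizes $\log\det\big(\sum_aq_ax_{t,a}x_{t,a}^\top\big)-\zeta\sum_aq_ag_a$. The determinant is taken on the span of the arms.
\item Toss a fair coin. On heads select the arm maximizing $\bar v_t^\top x_{t,a}$, and on tails draw the arm from $q$.
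\end{enumerate}

\textbf{The experts}. Let $\mathcal Z$ be a $(1/N)$-net of the unit ball with $|\mathcal Z|\le(3N)^d$. For a sufficiently large absolute constant $C_0$, set
\[
n_1=\lceil C_0\ell^2/(\sigma\gamma)^2\rceil,\qquad n_2=\lceil C_0d\ell^3/(\sigma\gamma)^2\rceil .
\]
An expert in $\mathcal E_1=\mathcal Z^m\times[m]^u$ consists of centers $(c_1,\dots,c_m)$ and a label for every user. It proposes the center with the current user's label. An expert in $\mathcal E_2=\mathcal Z^m$ consists of centers only. It proposes a center with the least squared loss on the current user's first $n_1$ visits.

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{$m,\gamma,\sigma,T$ and a single-user algorithm $\mathcal B$}
Start one copy of $\Mix(\mathcal E_1,\min\{T,un_1\})$ and one of $\Mix(\mathcal E_2,\min\{T,un_2\})$\;
\For{$t=1,\dots,T$}{
Receive $i_t$ and the arms, and let this be the $n$-th visit of $i_t$\;
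\lIf{$n\le n_1$}{serve the round by the first copy (Stage 1)}
\lIf{$n_1<n\le n_2$}{serve the round by the second copy (Stage 2)}
\lIf{$n>n_2$}{serve the round by the algorithm of the group of $i_t$ (Stage 3)}
\If{$n=n_2$}{
Compute the ridge estimate $\widehat\theta_{i_t}$ from these $n_2$ visits\;
Add $i_t$ to a group whose founder's estimate is within $\gamma/2$ of $\widehat\theta_{i_t}$\;
If there is none, $i_t$ founds a group, with a fresh copy of $\mathcal B$ if $\|\widehat\theta_{i_t}\|<3\gamma/8$ and a fresh copy of LinUCB otherwise\;
}
}
\caption{\Stage}
\end{algorithm}

The expert sets have exponential size. The \emph{efficient variant} of \Stage instead serves the first $n_2$ visits of each user by a private copy of LinUCB. It does not need $m$.

\subsection{\CapC: Algorithm for an Unknown Gap}

\CapC keeps a graph of users, as CLUB does. It is optimistic over the \emph{intersection} of two confidence sets. The user's own set limits the loss while the graph is wrong, and the pooled set gives fast learning once the graph is right. Each round requires $O(K+u)$ convex programs, each over at most two ellipsoids.

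\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{$T$}
Let $G$ be the complete graph on $[u]$, and let $S_i=\emptyset$ for all $i$\;
\For{$t=1,\dots,T$}{
Receive $i_t$ and the arms, and let $U$ be the connected component of $i_t$ in $G$\;
Let $Q_t=\mathcal C(S_{i_t})\cap\mathcal C(\bigcup_{i\in U}S_i)$, or $Q_t=\mathcal C(S_{i_t})$ if this intersection is empty\;
Select the arm maximizing $\max_{v\in Q_t}v^\top x_{t,a}$, observe $r_t$, and add $t$ to $S_{i_t}$\;
Delete each edge $(i_t,i)$ with $\mathcal C(S_{i_t})\cap\mathcal C(S_i)=\emptyset$\;
}
\caption{\CapC}
\end{algorithm}

\section{Stochastic Context Setting}\label{sec:iid}

For comparison we also consider the other setting of \citet{li25}, in which the following replaces Assumption~\ref{as:smooth}.

\begin{assumption}[Stochastic contexts]\label{as:iid}
All arms are independent copies of a random vector $X$ with $\|X\|\le1$ and $\lambda_{\min}(\E XX^\top)=\lambda_x>0$.
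\end{assumption}

This assumption is enough to identify clusters, but it provides no margin. With constant probability the arms can agree in every direction that separates the clusters, and in those rounds all clusters can be hard.

\section{Theoretical Analysis}\label{sec:theory}

Let $\Reg_{\mathcal B}(T)$ be the worst-case expected regret of $\mathcal B$ over smoothed environments with one user and the same $d,K,\sigma,R$. Let $\MM_1(T)=\inf_{\mathcal B}\Reg_{\mathcal B}(T)$. Let $\MM(T)$ be the minimax expected regret with $u$ users under Assumptions~\ref{as:gap} and~\ref{as:smooth}.

\begin{theorem}[Regret of \Stage]\label{thm:stage}
Suppose that Assumptions~\ref{as:gap} and~\ref{as:smooth} hold, and let $H=u+md^2$.
\begin{enumerate}
\item[(a)] \Stage satisfies
\[
\E\,\Reg(T)\le\Reg_{\mathcal B}(T)+\Ot\Big(\sqrt\kappa\,\min\Big\{\sqrt{HT},\ \frac{H}{\sigma\gamma}\Big\}\Big).
\]
\item[(b)] Its efficient variant satisfies $\E\,\Reg(T)\le\Reg_{\mathcal B}(T)+\Ot\big((ud^{3/2}+md^2)/(\sigma\gamma)\big)$.
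\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:base}
The coefficient of $\Reg_{\mathcal B}(T)$ is exactly one. LinUCB has $\Reg_{\mathcal B}(T)=\Ot(d\sqrt T)$ by Lemma~\ref{lem:cluster}. The algorithm $\Mix(\mathcal Z,T)$, whose experts are constant vectors, has $\Reg_{\mathcal B}(T)=\Ot(\sqrt{\kappa dT})$ by Lemma~\ref{lem:mix}.
\end{remark}

\begin{theorem}[Regret of \CapC]\label{thm:cap}
Under Assumptions~\ref{as:gap}, \ref{as:smooth} and~\ref{as:uniform}, \CapC satisfies
\[
\E\,\Reg(T)=\Ot\Big(\frac{ud(1+\sigma\sqrt d)}{\sigma^2\gamma}+\frac{md^2}{\sigma\gamma}+d\sqrt T\Big).
\]
The last term can be dropped if $\|\theta_i\|\ge\gamma/2$ for all $i$. \CapC also satisfies the bound $\Ot(ud/(\sigma\gamma)^2+d\sqrt{mT})$ of \SA.
\end{theorem}

\begin{theorem}[Lower bounds for smoothed contexts]\label{thm:lower}
Let $k=\min\{K,m,\lfloor d/2\rfloor+1,\lfloor\sigma^{-2}\rfloor+1\}$. Then
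\[
\MM(T)\ge\frac{c}{\log^2K}\min\Big\{T,\ \sqrt{kuT},\ \frac{\sqrt k\,u}{\sigma\gamma}\Big\}.
\]
Moreover, $\MM_1(T)\ge c\sqrt{dT}/\log K$ for $T\ge d^2$.
\end{theorem}

\begin{corollary}[Minimax regret]\label{cor:minimax}
For all values of the parameters,
\[
0\le\MM(T)-\MM_1(T)\le\Ot\big(\sqrt\kappa\,(u+md^2)/(\sigma\gamma)\big).
\]
If $u\ge md^2$ and $\kappa=O(\min\{m,\sigma^{-2}\})$, then
\[
\MM(T)=\widetilde\Theta\Big(\MM_1(T)+\min\Big\{T,\ \sqrt{\kappa uT},\ \frac{\sqrt\kappa\,u}{\sigma\gamma}\Big\}\Big).
\]
If $u\ge md^2$ and $K=O(1)$, then $\MM(T)=\widetilde\Theta\big(\min\{T,\ \sqrt{uT},\ \sqrt{dT}+u/(\sigma\gamma)\}\big)$.
\end{corollary}

\begin{remark}
With $R=\infty$ and the other parameters fixed, $\MM(T)/\MM_1(T)\to1$ as $T\to\infty$. The last rate in the corollary has three phases after $T=u$. It grows as $\sqrt{uT}$ until $T=u/(\sigma\gamma)^2$, stays flat until $T=u^2/(d\sigma^2\gamma^2)$, and then grows as $\sqrt{dT}$. Read as a function of $\sigma$, it says that smoothing does not help below $\sigma\gamma=\sqrt{u/T}$. Above $\sigma\gamma=u/\sqrt{dT}$, the population is as easy as one user.
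\end{remark}

\begin{theorem}[Lower bound for stochastic contexts]\label{thm:iid}
Let $K=2$, $m\le(2\gamma)^{-\lfloor d/2\rfloor}$ and $T\ge md^2$, and let $m$ divide $u$. Under Assumptions~\ref{as:gap}, \ref{as:uniform} and~\ref{as:iid} with $\lambda_x=1/(2d)$, every algorithm has worst-case expected regret at least $c\sqrt{mdT}$. This holds even if it is told the clusters.
\end{theorem}

\begin{remark}
The same instances are available to an unperturbed adversary. So for two arms and long horizons, both the \emph{i.i.d.} setting and the fully adversarial setting are harder than the smoothed setting by at least a factor $\sqrt m$, up to logarithms.
\end{remark}

\section{Conclusion}

Against a smoothed adversary, at most one of a set of separated clusters is hard, and a population costs only an additive polylogarithmic term more than one user. For fixed $K$ and $u\ge md^2$, our upper and lower bounds agree up to logarithmic factors. We do not determine the rate for $u<md^2$, or for truncation narrower than Assumption~\ref{as:smooth} allows. It also remains open whether the optimal dependence on $d$ and $\sigma$ can be reached efficiently and without knowing $\gamma$.

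\appendix

\section{Consequences of Smoothing}

Let $\mathcal F_t$ contain everything that happens before the perturbations of round $t$ are drawn, including $i_t$ and the $\mu_{t,a}$. Write $\E_t,\PP_t$ for conditioning on $\mathcal F_t$. An object of round $t$ is \emph{predictable} if it is $\mathcal F_t$-measurable. A set of rounds is predictable if membership of each $t$ is.

Symmetric truncation can only decrease $\E\cosh(\alpha\varepsilon)$, so each coordinate of a perturbation is $\sigma$-sub-Gaussian. For predictable $v$, the standard maximal inequalities give
\begin{equation}\label{eq:moments}
\E_t\max_a(\varepsilon_{t,a}^\top v)^2\le C\sigma^2\|v\|^2\log K,\qquad
\E_t\max_a(x_{t,a}^\top v)^4\le C\ell^2\|v\|^4 .
\end{equation}
In particular $\E_t\reg_t^2\le C\ell$. Call an event \emph{negligible} if its probability is $O(N^{-2})$. By Cauchy--Schwarz, a negligible event contributes $O(\sqrt\ell)$ to the expected regret.

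Given a predictable unit vector $z$, call a position of arm $a$ \emph{typical} if both $\|\varepsilon_{t,a}\|_\infty$ and $|z^\top\varepsilon_{t,a}|$ are at most $3\sigma\sqrt\ell$. Then
\begin{equation}\label{eq:typical}
\PP_t(\text{some arm is not typical})\le2K(d+1)N^{-9/2}\le N^{-3}.
\end{equation}
A typical arm has norm at most $L=1+3\sigma\sqrt{d\ell}\le\sqrt\lambda$. Let $\mathcal G$ be the event that all arms of all rounds have norm at most $L$. Its complement is negligible.

On $\mathcal G$ we have $\log\det(V_S/\lambda)\le d\ell$ for every $S$. Lemma~\ref{lem:ridge} with $\delta=N^{-3}$ thus gives the following \emph{coverage property}. If the users of a predictable set $S$ of rounds all have vector $\theta$, then on $\mathcal G$, except with probability $N^{-3}$, we have $\theta\in\mathcal C(S\cap[t])$ for all $t\ge0$.

Set $h=\sigma/(3\sqrt\ell)$ and $s=h/(8e^6)$.

\begin{lemma}\label{lem:slide}
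Fix an arm $a$ and a predictable unit vector $z$. Condition on $\mathcal F_t$, on the other arms, and on the component of $x_{t,a}$ orthogonal to $z$, so that $x_{t,a}$ ranges over a line. Within distance $2h$ of any typical point of this line, the conditional density varies by a factor of at most $e^6$.
\end{lemma}
\begin{proof}
These points satisfy $\|\varepsilon_{t,a}\|_\infty\le3\sigma\sqrt\ell+2h\le R$. The density there is proportional to $\exp(-y^2/2\sigma^2)$, where $y=z^\top\varepsilon_{t,a}$. Moving by at most $2h$ from $|y|\le3\sigma\sqrt\ell$ changes the exponent by at most $2+2/(9\ell)\le3$.
\end{proof}

\begin{lemma}\label{lem:diverse}
If $a_t$ maximizes a predictable convex index $f:\RR^d\to\RR$, then every predictable unit vector $z$ satisfies $\PP_t(|z^\top x_t|\ge s,\ \|x_t\|\le L)\ge1/2$.
\end{lemma}
\begin{proof}
Condition as in Lemma~\ref{lem:slide}. Let $A$ be the set of points on the line at which $a$ is selected. Its complement is a strict or weak sublevel set of $f$, hence an interval. So every point of $A$ is the endpoint of a half-line contained in $A$.

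Let $J$ be the segment of length $2s$ on which $|z^\top x_{t,a}|<s$. Suppose that $A\cap J$ contains a typical point. Then $A$ contains a segment of length $h$ ending at that point. By Lemma~\ref{lem:slide}, the conditional probabilities satisfy $\PP(J)\le e^6(2s/h)\PP(A)=\PP(A)/4$.

In all cases, therefore, the typical part of $A\cap J$ has probability at most $\PP(A)/4$. Average and sum over $a$. The selected arm is typical with $|z^\top x_t|<s$ with probability at most $1/4$. Now apply \eqref{eq:typical}.
\end{proof}

In \Mix the greedy arm is chosen on an independent fair coin. In LinUCB and \CapC the index is a support function, which is convex. So every round served by any of the three satisfies
\begin{equation}\label{eq:diverse}
\PP_t(|z^\top x_t|\ge s,\ \|x_t\|\le L)\ge1/4\quad\text{for every unit vector }z.
\end{equation}

\begin{lemma}\label{lem:radius}
There is $n_0=O(d\ell^3/\sigma^2)$ such that the following holds outside a negligible event, for all users $i$ and all $n\ge n_0$. If $i$ has made $n$ visits and the set $S$ of its first $n$ visits consists of rounds satisfying \eqref{eq:diverse}, then $\mathcal C(S)$ contains $\theta_i$ and lies within distance $3\beta/(s\sqrt n)$ of $\widehat\theta_S$. For large enough $C_0$, we have $n_2\ge n_0$, and this distance is at most $\gamma/8$ when $n\ge n_2$.
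\end{lemma}
\begin{proof}
Let $Y_t=x_tx_t^\top$ if $\|x_t\|\le L$ and $t$ is one of the first $n$ visits of $i$, and let $Y_t=0$ otherwise. When the hypothesis holds, $\sum_t\E_tY_t\succeq(s^2n/4)I$. By Lemma~\ref{lem:tropp}, the probability that it holds and $V_S\not\succeq(s^2n/8)I$ is at most $d\exp(-s^2n/(32L^2))$. This is at most $N^{-4}$ for $n\ge Cd\ell^3/\sigma^2$. Take a union bound over $i$ and $n$, and use the coverage property. The last claim follows from $\beta/s\le C\sqrt d\,\ell/\sigma$.
\end{proof}

\begin{lemma}\label{lem:margin}
Let $\theta=\theta_{i_t}$, and let $w(x)=\|Bx\|$ for a predictable matrix $B$. Suppose that $a_t$ maximizes a predictable index $f$ with $\theta^\top x\le f(x)\le\theta^\top x+w(x)$ for all $x$. Then $\reg_t\le w(x_t)$. If $\theta\ne0$, then also
\[
\E_t\reg_t\le\frac{C}{h\|\theta\|}\,\E_tw(x_t)^2+\frac CT .
\]
\end{lemma}
\begin{proof}
Fix $a$. Put $M=\max_{a'\ne a}f(x_{t,a'})$ and $y=\theta^\top x_{t,a}-M$. The bounds on $f$ give three facts:
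\begin{enumerate}
\item[(i)] the regret of arm $a$ is at most $\max\{0,-y\}$;
\item[(ii)] if $a$ is selected, then $-y\le w(x_{t,a})$;
\item[(iii)] if $y>0$, then $a$ is selected.
\end{enumerate}
Facts (i) and (ii) give $\reg_t\le w(x_t)$.

Now let $z=\theta/\|\theta\|$ and $b=h\|\theta\|$, and condition as in Lemma~\ref{lem:slide}. This fixes $M$. Parametrize the line by $y$, and write $w(y)$ for the width and $p(y)$ for the density. Let $\Gamma$ be the conditional expectation of $w(y)^2\mathbf 1\{a_t=a\}$.

If $a$ is selected and $y<-b$, its regret is at most $-y\le y^2/b\le w(y)^2/b$. These points contribute at most $\Gamma/b$ to the expected regret.

Next suppose that $[-b,0]$ contains a typical point. By Lemma~\ref{lem:slide}, the maximum and minimum of $p$ on $[-b,b]$ satisfy $p_{\max}\le e^6p_{\min}$. Let $W=\max_{[-b,0]}w$. By (i) and (ii), the interval $[-b,0]$ contributes at most $p_{\max}W^2/2$. We can write $w(y)=\|\alpha+(y/b-1/2)\alpha'\|$ for two vectors $\alpha,\alpha'$. Then
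\[
\frac1b\int_0^bw(y)^2\,dy=\|\alpha\|^2+\frac{\|\alpha'\|^2}{12},\qquad
W^2\le\Big(\|\alpha\|+\frac32\|\alpha'\|\Big)^2\le28\Big(\|\alpha\|^2+\frac{\|\alpha'\|^2}{12}\Big).
\]
By (iii), $\Gamma\ge p_{\min}\int_0^bw^2\ge p_{\min}bW^2/28$. So $[-b,0]$ contributes at most $14e^6\Gamma/b$.

In all cases, the typical positions of $a$ contribute at most $C\Gamma/b$. Average and sum over $a$. By \eqref{eq:typical} and Cauchy--Schwarz, the other positions contribute at most $C\sqrt{\ell N^{-3}}\le C/T$ in total.
\end{proof}

\begin{lemma}\label{lem:cluster}
Let $S$ be a predictable set of rounds whose users all have vector $\theta$. Let $V_t=V_{S\cap[t-1]}$ and $w_t(x)=2\beta\|x\|_{V_t^{-1}}$. Call $t\in S$ \emph{optimistic} if the hypothesis of Lemma~\ref{lem:margin} holds with $w=w_t$. The expected regret of the optimistic rounds is at most
\[
C\min\Big\{d\ell\sqrt{\E|S|},\ \frac{d^2\ell^{5/2}}{\sigma\|\theta\|}\Big\}.
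\]
A round is optimistic whenever its index is $\max_{v\in Q}v^\top x$ for a predictable compact set $Q$ with $\theta\in Q\subseteq\mathcal C(S\cap[t-1])$.
\end{lemma}
\begin{proof}
On $\mathcal G$, Lemma~\ref{lem:ridge} gives $\sum_{t\in S}w_t(x_t)^2\le8\beta^2d\ell$. We always have $w_t(x_t)\le C\|x_t\|$, and \eqref{eq:moments} gives $\E\|x_t\|^4\le Cd^2\ell^2$. So $\mathcal G^c$ adds at most $Cd\ell$ in expectation, and $\E\sum_{t\in S}w_t(x_t)^2\le Cd^2\ell^2$.

The first bound follows from $\reg_t\le w_t(x_t)$ and Cauchy--Schwarz. Being optimistic is predictable, so the second follows by summing Lemma~\ref{lem:margin}. The last claim holds because $\mathcal C(S\cap[t-1])$ has diameter $2\beta$ in the norm $\|\cdot\|_{V_t}$.
\end{proof}

\section{Theoretical Analysis of \Stage}

\begin{lemma}\label{lem:mix}
Let $\Mix(\mathcal E,n)$ serve a predictable set $S$ of at most $n$ rounds. If a fixed expert $e^\circ$ satisfies $\E\sum_{t\in S}\|v_t(e^\circ)-\theta_{i_t}\|^2=O(1)$, then $\E\sum_{t\in S}\reg_t\le C\sqrt{\kappa nD}$.
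\end{lemma}
\begin{proof}
\textbf{Prediction error}. Let $\delta_t(e)=x_t^\top(v_t(e)-\theta_{i_t})$ and
\[
\Phi_t=\frac1{|\mathcal E|}\sum_e\exp\Big(\sum_{t'\in S\cap[t]}\Big(\frac{\delta_{t'}(e)\eta_{t'}}2-\frac{\delta_{t'}(e)^2}4\Big)\Big).
\]
The summands of $\Phi_{t-1}$ are proportional to $\pi_t$. For $t\in S$, averaging over $\eta_t$ therefore bounds $\Phi_t/\Phi_{t-1}$ by $\sum_e\pi_t(e)\exp(-\delta_t(e)^2/8)$. Since $\log y\le y-1$,
\[
c\,\E\sum_{t\in S}\sum_e\pi_t(e)\min\{1,\delta_t(e)^2\}\le-\E\log\Phi_T\le\log|\mathcal E|+\frac14\E\sum_{t\in S}\delta_t(e^\circ)^2\le\log|\mathcal E|+C\ell .
\]
The last step uses \eqref{eq:moments}.

Each $v_t(e)-\theta_{i_t}$ is predictable and has norm at most $2$. By \eqref{eq:typical}, $\PP_t(|\delta_t(e)|>8\sqrt\ell)\le N^{-3}$. Together with \eqref{eq:moments}, this gives $\E_t\delta_t(e)^2\le64\ell\,\E_t\min\{1,\delta_t(e)^2\}+C\ell N^{-3/2}$. Put $\Delta_t=\theta_{i_t}-\bar v_t$. Since $\pi_t$ is predictable, Jensen's inequality yields
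\begin{equation}\label{eq:prediction}
\E\sum_{t\in S}(x_t^\top\Delta_t)^2\le CD .
\end{equation}

\textbf{From prediction to regret}. Fix a round and its arms, and drop the index $t$. Let $\Sigma=\sum_aq_ax_ax_a^\top$, which is invertible on the span of the arms, and let $\bar g=\sum_aq_ag_a$. The derivative of the objective at $q$ toward vertex $a$ is nonpositive. The span has dimension at most $\kappa$, so
\[
\|x_a\|_{\Sigma^{-1}}^2\le\kappa+\zeta(g_a-\bar g)\quad\text{for all }a.
\]
At the greedy arm this gives $\bar g\le\kappa/\zeta$. At the optimal arm $a^*$ it gives
\[
x_{a^*}^\top\Delta\le\frac1\zeta\|x_{a^*}\|_{\Sigma^{-1}}^2+\frac\zeta4\|\Delta\|_\Sigma^2\le\frac\kappa\zeta+g_{a^*}+\frac\zeta4\|\Delta\|_\Sigma^2 .
\]
Let $p\ge q/2$ be the law of the selected arm, and let $P=\sum_ap_a(x_a^\top\Delta)^2\ge\|\Delta\|_\Sigma^2/2$. The expected regret equals
\[
(x_{a^*}^\top\Delta-g_{a^*})+\frac{\bar g}2-\sum_ap_ax_a^\top\Delta
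\le\Big(\frac\kappa\zeta+\frac{\zeta P}2\Big)+\frac\kappa{2\zeta}+\Big(\frac1{2\zeta}+\frac{\zeta P}2\Big)\le\frac{2\kappa}\zeta+\zeta P .
\]
By \eqref{eq:prediction}, the total is at most $2\kappa n/\zeta+C\zeta D\le C\sqrt{\kappa nD}$.
\end{proof}

List the cluster vectors as $\theta^1,\dots,\theta^m$, with repetitions if necessary. Choose $c_j^\circ\in\mathcal Z$ within $1/N$ of $\theta^j$, using the same point for equal vectors.

\begin{lemma}\label{lem:label}
Outside a negligible event, the expert $(c_1^\circ,\dots,c_m^\circ)\in\mathcal E_2$ proposes a vector within $1/N$ of $\theta_{i_t}$ in every round of Stage 2.
\end{lemma}
\begin{proof}
We may assume $\gamma\ge2/N$, since otherwise $n_1>T$. Fix a user $i$ and $j\in[m]$, and put $v=c_j^\circ-\theta_i$. With sums over the Stage 1 visits of $i$, let
\[
A_j=\sum(x_t^\top v)^2,\qquad M_j=\sum\eta_t\,x_t^\top v.
\]
The squared loss of $c_j^\circ$ exceeds that of $\theta_i$ by $F_j=A_j-2M_j$. Both variables $\exp(\pm M_j/2-A_j/8)$ have mean at most one. Hence $|F_j-A_j|\le A_j/2+16\ell$, except with probability $2N^{-4}$.

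If $\theta^j=\theta_i$, then on $\mathcal G$ we have $A_j\le TL^2/N^2\le\ell$. So $F_j\le18\ell$.

If $\theta^j\ne\theta_i$, then $\|v\|\ge\gamma/2$. Let $I_t=\mathbf 1\{|x_t^\top v|\ge s\gamma/2\}$. By \eqref{eq:diverse}, $\E_t\exp(1/7-I_t)\le1$. So $\sum(1/7-I_t)\le4\ell$, except with probability $N^{-4}$. If $i$ completes Stage 1, this gives
\[
A_j\ge(s\gamma/2)^2(n_1/7-4\ell)\ge100\ell
\]
for large enough $C_0$. So $F_j\ge34\ell$, and $c_j^\circ$ is not proposed. A union bound over the at most $N^2$ pairs $(i,j)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stage}]
\textbf{Stages 1 and 2}. We have $\log|\mathcal E_1|\le C(u+md)\ell$ and $\log|\mathcal E_2|\le Cmd\ell$. In Stage 1, the expert with centers $c^\circ$ and the true labels has total squared error at most $T/N^2$. In Stage 2, Lemma~\ref{lem:label} bounds the expected total squared error of $c^\circ$ by $CT/N^2$. By Lemma~\ref{lem:mix}, the two stages cost
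\[
\Ot\Big(\sqrt{\kappa(u+md)\min\Big\{T,\frac{u}{(\sigma\gamma)^2}\Big\}}+\sqrt{\kappa md\,\min\Big\{T,\frac{ud}{(\sigma\gamma)^2}\Big\}}\Big).
\]
This is within the bound in (a), because $u+md\le H$ and $u\cdot md^2\le H^2$. In the efficient variant, the coverage property and Lemma~\ref{lem:cluster} bound the cost of the same rounds by $Cud\ell\sqrt{n_2}=\Ot(ud^{3/2}/(\sigma\gamma))$.

\textbf{Stage 3}. Let $\tau$ be the first round that ends with the computation of an estimate satisfying $\|\widehat\theta_i-\theta_i\|>\gamma/8$, and let $\tau=\infty$ if there is none. By Lemma~\ref{lem:radius}, the event $\tau\le T$ is negligible. It suffices to bound the regret of the Stage 3 rounds $t\le\tau$, which form a predictable set.

In those rounds, estimates from one cluster are within $\gamma/4$ of each other, and estimates from different clusters are at least $3\gamma/4$ apart. So each group lies in one cluster, and each cluster has at most one group.

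A group that runs LinUCB has $\|\theta\|\ge3\gamma/8-\gamma/8=\gamma/4$. By the coverage property, Lemma~\ref{lem:cluster} and Cauchy--Schwarz, these groups together cost
\[
\Ot\big(\min\{d\sqrt{mT},\ md^2/(\sigma\gamma)\}\big).
\]
This is within the bounds in both (a) and (b).

A group that runs $\mathcal B$ has $\|\theta\|<\gamma/2$. By Assumption~\ref{as:gap}, at most one cluster vector $\theta$ is this short. Construct a single-user environment with vector $\theta$ as follows. It simulates the whole interaction privately, and passes to $\mathcal B$ exactly the rounds $t\le\tau$ that this group serves. When the simulation stops, it adds arbitrary smoothed rounds until $\mathcal B$ has played $T$ times. Whether a round is passed on is decided before its perturbations are drawn, so this is a valid smoothed environment. Instantaneous regret is nonnegative, so the group costs at most $\Reg_{\mathcal B}(T)$.
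\end{proof}

\section{Theoretical Analysis of \CapC}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Let $T_0=2un_2$. If $T_0\le T$, a Chernoff bound shows that every user has made $n_2$ visits by round $T_0$, except with probability $ue^{-n_2/4}\le N^{-2}$. Outside a negligible event we also have $\mathcal G$, the conclusion of Lemma~\ref{lem:radius}, and the coverage property for the rounds of each user and of each true cluster. We bound the regret on the intersection of these events.

\textbf{Rounds $t\le T_0$}. The first $n_0$ visits of all users form a predictable set, and their expected regret is at most $Cun_0\sqrt\ell=\Ot(ud/\sigma^2)$. Now consider a user with $n\ge n_0$ earlier visits. Let $v\in Q_t$ attain the index of the selected arm. Then $x_t$ maximizes $v^\top x$ over the arms, and both $v$ and $\theta_{i_t}$ lie in $\mathcal C(S_{i_t})$. Hence
\[
\reg_t\le2L\|v-\theta_{i_t}\|\le\frac{12L\beta}{s\sqrt n}.
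\]
The sum of $n^{-1/2}$ over these rounds is at most $2\sqrt{uT_0}$. Their total regret is thus at most
\[
\frac{24L\beta}s\sqrt{uT_0}=\Ot\Big(\frac{ud(1+\sigma\sqrt d)}{\sigma^2\gamma}\Big).
\]

\textbf{Rounds $t>T_0$}. The confidence sets of two users in one cluster always share their common vector, so the edge between them is never deleted. Once two users from different clusters both have $n_2$ visits, their sets have diameter at most $\gamma/4$ and are disjoint. So the components of $G$ are now the true clusters. Then $\theta_{i_t}\in Q_t$, and $Q_t$ lies in the confidence set of the true cluster. Each such round is therefore optimistic in the sense of Lemma~\ref{lem:cluster}, with $S$ the set of all rounds of that cluster.

Each cluster with norm at least $\gamma/2$ costs $\Ot(d^2/(\sigma\gamma))$. There is at most one other cluster, and it costs $\Ot(d\sqrt T)$. This proves the first two claims. For the last, charge $C\sqrt\ell$ to each round $t\le T_0$, and use the first bound of Lemma~\ref{lem:cluster} for every cluster.
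\end{proof}

\section{Proofs of the Lower Bounds}

\begin{lemma}\label{lem:cube}
Let $\omega$ be uniform on $\{\pm1\}^p$. Let the vectors $y_{t,a}\in\RR^p$ have \emph{i.i.d.} centered $\nu$-sub-Gaussian coordinates of variance at least $\nu^2/2$. Each round also has side information, which marks it as active with probability $\rho$. All these variables are independent. The learner sees the $y_{t,a}$ and the side information and chooses $a_t$. In active rounds it then observes $g\,y_{t,a_t}^\top\omega$ plus $\mathcal N(0,1)$ noise.

Let $g=c_0/(\nu\sqrt{\rho T}\log K)$ for a small enough absolute constant $c_0>0$. Then for every $t\le T$, conditionally on the side information of round $t$,
\[
\E\big[\max_ag\,y_{t,a}^\top\omega-g\,y_{t,a_t}^\top\omega\big]\ge\frac{c}{\log K}\sqrt{\frac p{\rho T}} .
\]
\end{lemma}
\begin{proof}
Let $\mathcal H$ be the learner's history before round $t$, including its random seed, and let $\widehat\omega=\E[\omega\mid\mathcal H]$. Pinsker's inequality and the independence of the coordinates of $\omega$ bound $\widehat\omega$ by mutual information:
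\[
\tfrac12\E\|\widehat\omega\|^2\le\sum_{j=1}^pI(\omega_j;\mathcal H)\le I(\omega;\mathcal H).
\]
The right side is at most the average divergence from the law of $\mathcal H$ under $\omega=0$. By the chain rule, this is at most $\frac12\rho T\,\E\max_a(g\,y_{1,a}^\top\omega)^2\le C\rho Tg^2\nu^2p\log K$. Therefore
\[
\E\,y_{t,a_t}^\top\omega=\E\,y_{t,a_t}^\top\widehat\omega\le\nu\sqrt{2\log K}\;\E\|\widehat\omega\|\le Cc_0\nu\sqrt p .
\]
On the other hand, let $Z=(y_{t,1}-y_{t,2})^\top\omega$. By H\"older's inequality,
\[
\E\max_ay_{t,a}^\top\omega\ge\tfrac12\E|Z|\ge\tfrac12(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge c\nu\sqrt p.
\]
Choose $c_0$ small, subtract, and multiply by $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The instance}. We have $k\ge2$, $2(k-1)\le d$ and $\sigma^2k\le2$. Let $v_1,\dots,v_k\in\RR^{k-1}$ be the unit vertices of a regular simplex. They sum to zero, and $v_j^\top v_{j'}=-1/(k-1)$ for $j\ne j'$. Set
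\[
g=\tfrac12\min\big\{1,\ \max\{\sigma\gamma\sqrt k,\sqrt{ku/T}\}\big\},\qquad
\theta^j=\big(gv_j,\ \tfrac\gamma{\sqrt2}v_j,\ 0\big)\in\RR^d .
\]
These vectors lie in the unit ball, are $\gamma$-separated, and sum to zero. Since $g\ge\sigma\gamma\sqrt k/3$, we have $\sigma^2\|\theta^j\|^2\le7g^2/k$. In every round, take $\mu_{t,a}=(v_a,0,0)$ for $a\le k$ and $\mu_{t,a}=0$ for $a>k$. Every arm then satisfies $\frac1k\sum_j(\mu_{t,a}^\top\theta^j)^2\le g^2/(k-1)$. Users receive independent uniform labels in $[k]$ and arrive uniformly.

\textbf{One round}. Fix $t$ and $i$, and condition on $i_t=i$. Let $P_j$ be the joint law of the other users' labels and of the interaction up to the choice of $a_t$, when $\theta_i=\theta^j$. Let $P_0$ be the same law when $\theta_i=0$. By the chain rule and \eqref{eq:moments},
\[
\frac1k\sum_j\mathrm{KL}(P_0\|P_j)=\frac1{2k}\sum_j\sum_{t'<t}\E_{P_0}\big[\mathbf 1\{i_{t'}=i\}(x_{t'}^\top\theta^j)^2\big]\le\frac{C(t-1)g^2\log K}{uk}.
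\]
Under each of these laws, $\E(x_t^\top\theta^j)^2\le Cg^2\log K$. For any laws $P,Q$ and function $F$, Cauchy--Schwarz and the bound $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(Q\|P)$ give
\[
|\E_PF-\E_QF|^2\le2(\E_PF^2+\E_QF^2)\,\mathrm{KL}(Q\|P).
\]
Since $\sum_j\E_{P_0}x_t^\top\theta^j=0$, it follows that
\[
\frac1k\sum_j\E_{P_j}x_t^\top\theta^j\le Cg\log K\sqrt{\frac{(t-1)g^2}{uk}} .
\]
Under $P_j$, arm $j$ has expected reward $g$. So every round with $t-1\le cuk/(g\log K)^2$ has expected regret at least $g/2$.

\textbf{Summation}. The total is at least $c\min\{gT,uk/g\}/\log^2K$. The first claim follows because
\[
gT\ge\tfrac12\min\{T,\sqrt{kuT}\},\qquad uk/g\ge2\min\{\sqrt k\,u/(\sigma\gamma),\sqrt{kuT}\}.
\]

\textbf{One user}. Let the $\mu_{t,a}$ have independent uniform coordinates in $\{\pm d^{-1/2}\}$. Apply Lemma~\ref{lem:cube} with $y_{t,a}=x_{t,a}$, $p=d$, $\rho=1$ and $\nu^2=1/d+\sigma^2$. The variance condition holds because $R\ge4\sigma$. With $g$ as in that lemma, the vector $\theta=g\omega$ has norm at most $c_0d/(\sqrt T\log K)\le1$ when $T\ge d^2$. Summing over rounds gives $\MM_1(T)\ge c\sqrt{dT}/\log K$.
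\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
An algorithm for $u$ users becomes a single-user algorithm if it is given independent uniform user names. So $\MM(T)\ge\MM_1(T)$. Taking the infimum over $\mathcal B$ in Theorem~\ref{thm:stage}(a) completes the first claim.

In the second claim, $H\le2u$ and $k=\Theta(\kappa)$. The upper bound follows from Theorem~\ref{thm:stage}(a) and the trivial bound $\Ot(T)$. The lower bound follows from Theorem~\ref{thm:lower} and $\MM(T)\ge\MM_1(T)$.

The third claim follows from the second. If $T\ge d^2$, then Remark~\ref{rem:base} and Theorem~\ref{thm:lower} give $\MM_1(T)=\widetilde\Theta(\sqrt{dT})$, and $\sqrt{dT}\le\min\{T,\sqrt{uT}\}$. If $T<d^2\le u$, both expressions are $\widetilde\Theta(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Let $p=\lceil d/2\rceil$ and $X=(b\xi,y)$. Here $b$ is uniform on $\{0,1\}$, $\xi$ is uniform on $\{\pm d^{-1/2}\}^{d-p}$, $y$ is uniform on $\{\pm d^{-1/2}\}^p$, and the three are independent. Then $\|X\|\le1$ and $\lambda_x=1/(2d)$.

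By a volume argument, the ball of radius $1/2$ in $\RR^{d-p}$ contains $\gamma$-separated points $v_1,\dots,v_m$. Split the users into $m$ equal clusters with vectors $\theta^j=(v_j,g\omega^j)$. The $\omega^j$ are independent and uniform on $\{\pm1\}^p$, and $g$ is as in Lemma~\ref{lem:cube} with $\nu^2=1/d$ and $\rho=1/m$. Since $T\ge md^2$, we have $g\sqrt p\le1/2$, and so $\|\theta^j\|\le1$.

To bound the regret of cluster $j$, reveal the clusters, all the $v_{j'}$, and all $\omega^{j'}$ with $j'\ne j$. Lemma~\ref{lem:cube} applies, with the user and the first blocks of the two arms as side information. With probability $1/(4m)$, a round belongs to cluster $j$ and both first blocks vanish. Its conditional expected regret is then at least $c\sqrt{pm/T}$. Summing over clusters and rounds gives $c\sqrt{mdT}$.
\end{proof}

\section{Technical Inequalities}

\begin{lemma}[Theorem 2 and Lemmas 10 and 11 of \citealp{abbasi11}]\label{lem:ridge}
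Let $r_t=x_t^\top\theta+\eta_t$, where $\|\theta\|\le1$ and $\eta_t$ is $1$-sub-Gaussian given $x_t$ and the past. Let $V_t=\lambda I+\sum_{t'\le t}x_{t'}x_{t'}^\top$, and let $\widehat\theta_t$ be the ridge estimate. With probability at least $1-\delta$, for all $t\ge0$,
\[
\|\widehat\theta_t-\theta\|_{V_t}\le\sqrt\lambda+\sqrt{2\log(1/\delta)+\log\det(V_t/\lambda)} .
\]
Moreover, if $\|x_t\|^2\le\lambda$ for all $t\le T$, then
\[
\sum_{t\le T}\|x_t\|_{V_{t-1}^{-1}}^2\le2\log\det(V_T/\lambda)\le2d\log(1+T/d).
\]
\end{lemma}
We apply this to a predictable set of rounds by replacing $x_t$ with $0$ outside the set.

\begin{lemma}[Theorem 3.1 of \citealp{tropp11}, with deviation $1/2$]\label{lem:tropp}
Let $Y_1,\dots,Y_T$ be positive semidefinite $d\times d$ matrices such that $Y_t$ is $\mathcal F_{t+1}$-measurable and $\lambda_{\max}(Y_t)\le L^2$. For every $\mu>0$,
\[
\PP\Big(\lambda_{\min}\Big(\sum_tY_t\Big)\le\frac\mu2\ \text{ and }\ \lambda_{\min}\Big(\sum_t\E_tY_t\Big)\ge\mu\Big)\le d\,e^{-\mu/(8L^2)} .
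\]
\end{lemma}

\end{document}
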